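# Re-entrant Prototypes in Maximum-Margin Dense Associative Memory with Random Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Trained dense associative memories have been observed to replace features by prototypes when the degree $n$ of the energy is raised. We ask what happens when the degree stays the same and the training set grows. The model is a two-class network with bounded weights, any number of memories, and nearly maximal margin. The data are $P=N^a$ random binary images with $N$ pixels, random labels, and mean overlap $q$ bounded away from one, where $1<a<n-1$ is not an integer. We prove that, outside a polylogarithmic window, almost all memories are prototypes if and only if $q^{\,n-2-\lfloor a\rfloor}N^{a-\lfloor a\rfloor}$ is small. For uncorrelated images the threshold is $P=N^{n-2}$, one power of $N$ below the storage capacity. For correlated images the answer need not be monotone: prototypes can be lost as data are added and return when $P$ passes the next power of $N$. For fixed $q>0$ and suitable $n$ of order $\ln N$, the limiting fraction of prototypes alternates between one and zero infinitely often as $a$ increases.

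## 1 Introduction

A classifier can keep its training set in two ways. It can give each example hidden units of its own, or it can spread every example over units that are shared with the others. Krotov and Hopfield [1] found both behaviors in one family of models. Their dense associative memory with an energy of degree $n$ is dual to a network with one hidden layer and a rectified polynomial activation of degree $n-1$. When it was trained on MNIST, the memories looked like features for $n=2,3$, and many looked like whole digits for $n=20,30$.

Boukacem et al. [2] simulated this training and computed a transition line for a system of two images and two memories. Thériault and Tantari [3] studied inference from feature-like and prototype-like examples in a teacher-student model. Cowsik and Sriram [4] stored hierarchically correlated patterns without training and asked when their ancestors are stable states. These works do not determine how the trained memories depend on the amount of data once there are more examples than pixels.

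It is tempting to expect a capacity: prototypes up to some number of examples, and features from then on. Is that number the storage capacity, which is of order $N^{n-1}$ for $N$ pixels? Does such a number exist at all?

We answer both questions for optimal networks on random data. For uncorrelated images the number exists and equals $N^{n-2}$ at the level of exponents. For correlated images it need not exist, because more data can bring the prototypes back. We first state the results and work out three cases. We then construct the two competing kinds of network, bound all other networks using an associative memory of lower degree, and finally show when prototypes disappear altogether.

## 2 Optimal memories for a large training set

The training set consists of images $v^A\in\{\pm1\}^N$ and labels $t_A=\pm1$, for $A=1,\dots,P$. All pixels and labels are independent. The labels are unbiased, and each pixel has mean $b\ge0$, as in [5]. Thus the images share a background, and two of them have mean overlap $q=b^2$.

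We use the feedforward form of the model of [1] with one recognition unit. A memory has a visible part $\xi\in[-1,1]^N$ and a recognition weight $\tau\in[-1,1]$. A network of $K$ memories outputs $\tanh(\beta u(v))$, where

$$
u(v)=\frac1K\sum_{\mu=1}^K\tau^\mu f\Big(\frac{\xi^\mu\cdot v}{N}\Big),\qquad f(x)=x_+^{\,n-1},\qquad x_+=\max(x,0).
$$

Its margin is $\gamma=\min_A t_Au(v^A)$. The objective in [1] is a sum of errors raised to an even power $2p$. As $p\to\infty$, its $2p$-th root tends uniformly to $1-\tanh(\beta\gamma)$. In this limit the best network is the one with the largest margin.

Let $\gamma^*$ be the supremum of the margin over all networks and all $K$. Fix any sequence $\delta_N\to0$, and call a network *near-optimal* if $\gamma\ge(1-\delta_N)\gamma^*$. By Carathéodory's theorem, $\gamma^*$ is attained by a convex combination of $P+1$ memories. Duplicating them and scaling their recognition weights gives a network of $K>P+1$ memories with margin $(1-(P+1)/K)\gamma^*$. The results therefore apply to the best network of size $K$ whenever $K/P\to\infty$.

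**Standing assumptions.** Fix a non-integer $a>1$ and $b_0\in(0,1)$. Put $P=\lfloor N^a\rfloor$, $d=\lfloor a\rfloor$ and $\{a\}=a-d$. The bias $b\in[0,b_0]$ and the integer $n>a+1$ may depend on $N$. With the convention $0^0=1$, define

$$
\Lambda=b^{\,n-2-d}\sqrt{P/N^d}. \tag{1}
$$

Write $m_A(\xi)=\xi\cdot v^A/N$ for the overlap of a memory with an image. The fraction of prototypes, $\pi(\varepsilon)$, is the fraction of memories with $\max_A m_A\ge1-\varepsilon$.

There are positive constants $B,\varepsilon_0,n_0$, depending only on $a$ and $b_0$, for which the following statements hold with probability tending to one as $N\to\infty$. Theorems 2 and 3 hold simultaneously for all near-optimal networks.

**Theorem 1 (margin).** $\;n^{-B}(1+\Lambda)\le P\gamma^*\le n^{B}(1+\Lambda)$.

**Theorem 2 (prototypes).** *Suppose $\Lambda\le(\ln N)^{-B}$. Then $P\gamma^*=1+o(1)$. For every fixed $\varepsilon>0$, all but a fraction $o(1)$ of the memories satisfy both $m_A(\xi)\ge1-\varepsilon$ and $\tau t_A\ge1-\varepsilon$ for some $A$.*

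**Theorem 3 (features).** *Suppose $\Lambda\ge(\ln N)^{B}$.*

*(a) Fix $\varepsilon>0$. For all but $o(P)$ images $A$, the memories with $m_A\ge b+\varepsilon$ contribute $o(\gamma)$ to $u(v^A)$, even when summed in absolute value.*

*(b) $\pi(\varepsilon_0)\le1-\varepsilon_0$.*

*(c) If $n\ge n_0$, or if $b\to0$ and $n\ge2d+3$, then $\pi(\varepsilon_0)=o(1)$.*

*(d) If $n\to\infty$, all but a fraction $o(1)$ of the memories have overlap $b+o(1)$ with every image.*

## 3 The cases of uncorrelated and correlated images

**Uncorrelated images.** Take $q=0$ and a fixed $n\ge4$. For $a<n-2$ we have $\Lambda=0$, and almost all memories are prototypes. For $n-2<a<n-1$, Theorem 3(a,b) applies. In this range an associative memory of degree $n$ could store all the images [1]. Nevertheless, the optimal classifier gets almost every image right by means of memories that do not resemble it.

**Weak correlations.** Take $q=N^{-s}$ with $s>0$, and a fixed $n$. The boundary is $\{a\}=s(n-2-d)$. For example, $n=9$ and $s=1/8$ give the following limits.

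| range of $a$ | $(1,\frac74)$ | $(\frac74,2)$ | $(2,\frac{21}8)$ | $(\frac{21}8,3)$ | $(3,\frac72)$ | $(\frac72,4)$ |
|---|---|---|---|---|---|---|
| limit of $\pi(\varepsilon_0)$ | 1 | 0 | 1 | 0 | 1 | 0 |

**Strong correlations.** For fixed $q\in(0,1)$, the transition occurs at

$$
n=\{a\}\,\frac{\ln N}{\ln(1/q)}+O(\ln\ln N),
$$

which is a sawtooth function of $a$. Let $n\sim\kappa\ln N/\ln(1/q)$ with $0<\kappa<1$. The fraction of prototypes tends to one when $\{a\}<\kappa$ and to zero when $\{a\}>\kappa$, so the two regimes alternate forever. If $\kappa\ge1$, prototypes win for every non-integer $a>1$.

The intuition is as follows. A prototype serves one image, so prototypes give a margin of about $1/P$. A feature has nearly the same overlap with all images, so it acts through the first few terms of the Taylor expansion of $f$. Fitting $P\gg N^d$ random labels requires the term of order $d+1$, and this term gives a margin of about $\Lambda/P$. Between consecutive powers of $N$ that margin decays only as $P^{-1/2}$, and features gain on prototypes. At the next power they must move to a weaker term and can lose their lead.

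Integer powers of the dimension play a similar role in the staircase and multiple descent phenomena of kernel regression [6, 7]. There the features are fixed in advance. Here the learned weights themselves change character.

## 4 Two ways to fit the data

Put $k=n-1$ and $j=d+1$, so that $k\ge j\ge2$. Put also

$$
\ell=\ln N,\qquad h=\ell/\sqrt N,\qquad \rho=(1+b_0)/2.
$$

The constants $C,c>0$ depend only on $a$ and $b_0$ and may change from line to line. They never depend on $B$, which is chosen last. A probability is *overwhelming* if it is $1-N^{-\omega(1)}$.

A bar denotes the mean of the coordinates of a vector. Let $z^A=v^A-b\mathbf 1$ and $x_A(\eta)=\eta\cdot z^A/N$, so that $m_A(\xi)=b\bar\xi+x_A(\xi)$. Let $\hat x$ be $x$ clipped to $[-h,h]$. The norms $L^p$ refer to a fresh random image.

**Lemma 1.** *With overwhelming probability:*

*(a) $|\bar v^A-b|\le h$ and $|m_A(v^{A'})-b^2|\le3h$ for all $A\ne A'$.*

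*(b) For all $\eta$ with $\|\eta\|_2\le\sqrt N$,*

$$
\sum_Ax_A^2\le \frac{CP}N,\qquad \sum_{|x_A|>h}x_A^2\le C,\qquad \sum_A\hat x_A^{\,4d+2}\le \frac{CP}{N^{2d+1}} .
$$

*(c) Every polynomial $g$ of degree at most $d$ satisfies $\max_v g(v)^2\le CN^d\|g\|_{L^2}^2$ and*

$$
\tfrac12\|g\|_{L^2}^2\le\frac1P\sum_Ag(v^A)^2\le2\|g\|_{L^2}^2 .
$$

The proof is in Appendix A, and we work on this event. Two consequences of (1) and $b\le b_0$ will be used repeatedly:

- If $\Lambda\le1$, then $k>j$ and $k^Cb^{k-j}=O(N^{-c})$ for each fixed $C$.
- If $\Lambda\ge1$, then $k=O(\ell)$, and either $k=j$ or $b\ge N^{-\{a\}/2}$.

The mean value theorem also gives, for each fixed $C$,

$$
k^C(b+h)^{k-j}\le k^Cb^{k-j}+O(h). \tag{2}
$$

Finally, for $L<k$, the Taylor polynomial of $f$ of order $L$ at $y$ differs from $f(y')$ by at most

$$
k^{L+1}\max(y,y',0)^{k-L-1}\,|y'-y|^{L+1}. \tag{3}
$$

A *network function* is a finite sum $u(v)=\sum_rc_rf(\xi_r\cdot v/N)$ on $\{\pm1\}^N$, with $\xi_r\in[-1,1]^N$. Its *weight* $w(u)$ is the least value of $\sum_r|c_r|$ over all such representations. Then $|u|\le w(u)$, and

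$$
H:=1/\gamma^*=\min\{w(u):\ t_Au(v^A)\ge1\text{ for all }A\}.
$$

The background makes polynomials of low degree available at small weight.

**Lemma 2.** *For $l\le\min(k,2j)$ and $\eta^1,\dots,\eta^l\in[-2,2]^N$, the function $\bar v^{\,k-l}\prod_{s=1}^l(\eta^s\cdot v/N)$ has weight at most $k^C$.*

*Proof.* By polarization and rescaling, we may take all $\eta^s$ equal to one $\eta\in[-1,1]^N$. Since $x^k=f(x)+(-1)^kf(-x)$, the function

$$
G(y)=\Big(\big(1-\tfrac1k\big)\bar v+\frac yk\,\frac{\eta\cdot v}N\Big)^k
$$

has weight at most 2 for each $y\in[-1,1]$. Markov's inequality for polynomials gives $|G^{(l)}(0)|\le k^{2l}\max_{[-1,1]}|G|$ for every polynomial of degree at most $k$. By duality there are nodes $y_r\in[-1,1]$ and coefficients with $\sum|c_r|\le k^{2l}$ such that $G^{(l)}(0)=\sum c_rG(y_r)$ for all these polynomials. For our $G$, the derivative is the required function multiplied by

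$$
\frac{k(k-1)\cdots(k-l+1)}{k^l}\Big(1-\frac1k\Big)^{k-l}\ge c.\qquad\square
$$

For $L<\min(k,2j)$ define

$$
T^L_\xi(v)=\sum_{l=0}^L\binom kl\,\bar\xi_+^{\,k-l}\,\bar v^{\,k-l}\Big(\frac{(\xi-\bar\xi\mathbf 1)\cdot v}N\Big)^l .
$$

When $\bar v>0$, this is the Taylor approximation to $f(\xi\cdot v/N)$ at the point $\bar\xi\bar v$. Lemma 2 gives

$$
w(T_\xi^L)\le k^C\,\bar\xi_+^{\,k-L}. \tag{4}
$$

The first way to fit the data uses the products of order $j$ from Lemma 2. Fitting data with tensors is familiar from [8]. We need a bound that holds for every vector of target values at once, and prove it in Appendix B.

**Lemma 3.** *Let $\Lambda\ge1$. With overwhelming probability, for every $r\in\mathbb R^P$ there is a network function with $u(v^A)=r_A$ for all $A$ and $w(u)\le k^C\sqrt P\,\|r\|_2/\Lambda$. In particular, $H\le k^CP/\Lambda$.*

The second way stores the images and cancels their cross-talk.

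**Lemma 4.** *Let $\Lambda\le1$. With overwhelming probability, $H\le(1+o(1))P$.*

*Proof.* Put $g_A=0$ if $b\le2h$, and $g_A=T^d_{v^A}$ otherwise. By (2) and (4), $w(g_A)=o(1)$ uniformly in $A$. For $A'\ne A$,

$$
f(m_A(v^{A'}))-g_{A'}(v^A)=O(h^j).
$$

If $b\le2h$, this holds because the overlap is at most $4h$. Otherwise $\bar v^A>0$, and it follows from (3): the two points are below $\rho$ and $O(h)$ apart, and $k^j\rho^{k-j}=O(1)$.

The function $u(v)=\sum_{A'}t_{A'}[f(v^{A'}\cdot v/N)-g_{A'}(v)]$ has weight at most $(1+o(1))P$. The brackets do not depend on the labels. Hoeffding's inequality therefore gives, for all $A$,

$$
t_Au(v^A)=1+o(1)+O(\ell\sqrt P\,h^j).
$$

The last term is $o(1)$ because $a<j$. $\square$

Lemmas 3 and 4 prove the lower bound in Theorem 1.

## 5 Relationship to an associative memory of lower degree

To bound all networks at once we use a dual certificate, a standard device for wide networks [9, 10]. Let $\Pi$ be the orthogonal projection of $\mathbb R^P$ onto the vectors $(g(v^A))_A$ with $\deg g\le d$. Put $\lambda=(I-\Pi)t$. Lemma 1(c) gives $\Pi_{AA}\le CN^d/P$. Row $A$ of $\Pi$ has squared length $\Pi_{AA}$, so Hoeffding's inequality gives $\lambda_A=t_A+o(1)$ uniformly, with overwhelming probability. Define

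$$
S(\xi)=\sum_A\lambda_Af(m_A(\xi)).
$$

Multiply the inequalities $t_Au(v^A)\ge\gamma$ by $|\lambda_A|$ and add them. Every network of positive margin then satisfies

$$
(1-o(1))P\gamma\le\frac1K\sum_\mu\tau^\mu S(\xi^\mu). \tag{5}
$$

The function $-S$ is the energy of a dense associative memory of degree $n-1$ that stores the training images with signs. We have to compare its values at the stored images with its values everywhere else.

Let $R_\theta(x)$ be $f(\theta+x)$ minus its Taylor polynomial of order $d$ at $\theta$, and set $\theta=b\bar\xi$. Since $\lambda$ annihilates polynomials of degree at most $d$, we have $S=Z+Y$, where

$$
Z(\xi)=\sum_A\lambda_AR_\theta(\hat x_A),\qquad
Y(\xi)=\sum_{|x_A|>h}\lambda_A\big[R_\theta(x_A)-R_\theta(\hat x_A)\big].
$$

This is a split into light and heavy terms in the manner of [11]. By (3) and $|x_A|\le2$,

$$
|R_\theta(x_A)|+|R_\theta(\hat x_A)|\le Ck^j\max(b,m_A)^{k-j}\,x_A^2 . \tag{6}
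$$

Hence $|Y|\le k^C$ by Lemma 1(b). The light terms are bounded in Appendix C.

**Lemma 5.** *In the definition of $Z$, let $\lambda=Qt$ for any orthogonal projection $Q$ that depends only on the images. Fix $\varepsilon\in(0,1)$. With overwhelming probability, $|Z(\xi)|\le k^C\Lambda+o(1)$ on $[-1,1]^N$, and*

$$
|Z(\xi)|\le\varepsilon^{1/4}k^C\Lambda+o(1)\quad\text{whenever }\max_Am_A(\xi)\ge1-\varepsilon .
$$

Together with (5), this completes the proof of Theorem 1.

*Proof of Theorem 2.* For $B$ large we have $k^C\Lambda\to0$. This is immediate if $k\le\ell^2$, and otherwise it follows from $\Lambda\le b_0^{k-j}\sqrt N$. Thus $Z=o(1)$ uniformly. We claim that, uniformly over memories,

$$
\tau S(\xi)\le\max_A\,(\tau t_A)_+\,(m_A(\xi))_++o(1). \tag{7}
$$

By passing to subsequences, we may assume that $k\to\infty$ or that $k$ is constant.

Suppose $k\to\infty$. For $A\ne A'$,

$$
m_A+m_{A'}\le\|v^A+v^{A'}\|_1/N\le1+b^2+3h<2\rho .
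$$

So at most one overlap exceeds $\rho$. By (6), the other terms of $Y$ total $O(k^j\rho^{k-j})=o(1)$. The exceptional term, if present, is $\lambda_Af(m_A)+o(1)$. This gives (7).

Suppose $k$ is constant. Then $k>j\ge2$ and $b=O(N^{-c'})$ for some $c'>0$. Let $I_\xi=\{A:m_A>1/\ell\}$. By Lemma 1(b), $|I_\xi|=O(\ell^2)$. By (6), the terms of $Y$ outside $I_\xi$ total $O(1/\ell)$. Each term inside it is $\lambda_Am_A^k+O(b+h)$. Hence

$$
S(\xi)=\sum_{A\in I_\xi}\lambda_Am_A^k+o(1).
$$

By Lemma 1(a), the Gram matrix of the vectors $v^A/\sqrt N$, $A\in I_\xi$, is within $o(1)$ of the identity in operator norm. Therefore $\sum_{I_\xi}m_A^2\le1+o(1)$. Since $k\ge3$, (7) follows.

Now (5), (7) and Lemma 4 give $P\gamma^*=1+o(1)$. In a near-optimal network, the maximum in (7) has average $1-o(1)$ over the memories. It never exceeds one, so it is at least $1-\varepsilon$ for all but a fraction $o(1)$ of them. $\square$

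## 6 Disappearance of the prototypes

Now let $\Lambda\ge\ell^B$. Then $k=O(\ell)$, and Sections 4 and 5 give

$$
\ell^{-C}P/\Lambda\le H\le\ell^CP/\Lambda. \tag{8}
$$

A large margin does not by itself exclude prototypes. A network might spend half of its memories on a few difficult images. The main work of this section is to rule that out.

Write $\mathcal L_A(u)=(1-t_Au(v^A))_+$. Call a network function *tame* if a fresh image satisfies $\Pr(|u(v)|>\ell^{C_0})\le P^{-2}$. This property does not refer to the training set. The next lemma is proved in Appendix D.

**Lemma 6.** *There is $C_0=C_0(a,b_0)$ with the following property. If $k\ge2j$ and $B$ is large, then with probability $1-o(1)$ every network function with $w(u)\le2H$ and $\sum_A\mathcal L_A(u)\le P$ is tame.*

Put $L=2j-1$, and call a memory *replaceable* if $w(T_\xi^L)\le1/2$.

**Lemma 7.** *If $k\ge2j$ and $B$ is large, then with probability $1-o(1)$ the fraction $\alpha$ of replaceable memories in every near-optimal network is $o(1)$.*

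*Proof.* Divide the function $u$ of the network by $\gamma$. Substitute $T_\xi^L$ for $f(\xi\cdot v/N)$ in every replaceable memory. The result $\tilde u$ has

$$
w(\tilde u)\le(1-\alpha/2+o(1))H .
$$

Since $b\ge N^{-\{a\}/2}$, every $\bar v^A$ is positive. By (3), one substitution makes an error of at most $k^{2j}|x_A(\xi-\bar\xi\mathbf 1)|^{2j}$ at $v^A$. For $\|\eta\|_2\le\sqrt N$, Lemma 1(b) gives

$$
\sum_A|x_A(\eta)|^{2j}\le Ph^{2j}+C=O(1). \tag{9}
$$

Thus $\sum_A\mathcal L_A(\tilde u)\le\ell^{C_1}H$ for a constant $C_1$. For $B$ large this is at most $P$, so $\tilde u$ is tame.

Let $u_*$ minimize

$$
J(u)=w(u)+\ell^{-C_1-1}\sum_A\mathcal L_A(u)
$$

over tame network functions. A minimizer exists because these form a nonempty closed subset of a finite-dimensional space on which $w$ is a norm. Comparison with $\tilde u$ gives

$$
J(u_*)\le(1-\alpha/2+o(1))H. \tag{10}
$$

We next use a leave-one-out comparison, as in the theory of algorithmic stability [12]. Let $u_A$ minimize the same functional without the term $\mathcal L_A$, chosen as a function of the other examples. Adding the optimality inequalities for $u_*$ and $u_A$ gives $\mathcal L_A(u_*)\le\mathcal L_A(u_A)$. The function $u_A$ is tame and independent of $v^A$. So with probability at least $1-1/P$,

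$$
\max_A\mathcal L_A(u_*)\le1+\ell^{C_0}.
$$

By (10), these losses sum to at most $\ell^CH$. The vector $r_A=t_A\mathcal L_A(u_*)$ therefore has $\|r\|_2\le\ell^C\sqrt H$. By Lemma 3 and (8), it is realized by a network function of weight at most

$$
\ell^C\sqrt{PH}/\Lambda\le\ell^CH/\sqrt\Lambda=o(H),
$$

provided $B$ is large. Adding this function to $u_*$ gives margin at least one. Hence $H\le(1-\alpha/2+o(1))H$, and $\alpha=o(1)$. $\square$

*Proof of Theorem 3.* (a) By Lemma 1(b), a memory has $m_A\ge b+\varepsilon$ for at most $C/\varepsilon^2$ images. The absolute contributions in question, summed over all images, are therefore at most $C/\varepsilon^2$. This is $o(P\gamma)$ by (8), and Markov's inequality gives the claim.

(c) If $m_A(\xi)\ge1-\varepsilon_0$, then $\|\xi-v^A\|_1\le\varepsilon_0N$, so $\bar\xi\le b+h+\varepsilon_0$. For small $\varepsilon_0$ this is below $\rho$, and (4) shows that $\xi$ is replaceable once $n\ge n_0$. If $b\to0$, then $\bar\xi\le2\varepsilon_0$. For small $\varepsilon_0$, (4) then makes $\xi$ replaceable for every $k\ge2j$, that is, for $n\ge2d+3$. In both cases Lemma 7 applies.

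(d) If $k\to\infty$, (4) shows that every memory with $\bar\xi\le1-k^{-1/2}$ is replaceable. All other memories satisfy $|m_A-\bar v^A|\le k^{-1/2}$ for every $A$.

(b) By (c), we may assume $n<n_0$. Lemmas 3 and 5, inequality (5) and the bound on $Y$ give

$$
k^{-C}\Lambda\le k^C\Lambda\big(\varepsilon_0^{1/4}+1-\pi(\varepsilon_0)\big)+k^C .
$$

Here $k$ is bounded and $\Lambda\to\infty$. The claim follows for small enough $\varepsilon_0$. $\square$

## 7 Discussion and conclusions

Three conclusions follow for near-optimal networks on random data. First, the single number $\Lambda$ gives the margin up to a power of $n$, and outside a polylogarithmic window it decides whether almost all memories are prototypes. Second, on uncorrelated images the network stops preferring prototypes a factor $N$ before it loses the ability to store them. Third, on correlated images the preference can reverse repeatedly as data are added, already at a fixed degree.

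These statements concern global optima with two classes and random labels. They do not address generalization or the networks found by gradient descent. The width is unrestricted, whereas the experiments of [1] had fewer memories than examples. We have not treated integer $a$, the range $a>n-1$, or the form of the memories inside the window around $\Lambda=1$. For the small degrees not covered by Theorem 3(c), including the feature regime of uncorrelated images, we have shown that the fraction of prototypes stays below one, but not that it vanishes.

## Appendix A. Estimates for random images

Besides Hoeffding's inequality, we use the following standard results.

1. **Matrix norm** [13, Theorem 4.4.5]. An $s\times N$ matrix with independent centered entries bounded by 2 has norm at most $C(\sqrt s+\sqrt N+y)$, except with probability $2e^{-y^2}$.
2. **Matrix Chernoff bound** [14]. Let $X$ be a sum of independent positive semidefinite $p\times p$ matrices of norm at most $R$, with $\mu_-I\preceq\mathbb EX\preceq\mu_+I$. Then $\frac12\mu_-I\preceq X\preceq2\mu_+I$, except with probability $2pe^{-\mu_-/8R}$.
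3. **Convex concentration** [15]. A convex 1-Lipschitz function of independent variables in $[-1,1]$ exceeds its median by $y$ with probability at most $4e^{-y^2/16}$.
4. **Dudley's bound** [13, Theorem 8.1.6]. Consider a process with subgaussian increments on a metric space with covering numbers $\mathcal N(\cdot)$. Its oscillation is at most $C(\int_0^\infty\sqrt{\ln\mathcal N(s)}\,ds+y\cdot\mathrm{diam})$, except with probability $2e^{-y^2}$.
5. **Symmetrization and contraction** [16]. Let a loss be 1-Lipschitz in the prediction and vanish at zero. The expected supremum, over a class $\mathcal G$, of the absolute difference between empirical and mean loss is at most $\frac4P\,\mathbb E\sup_{g\in\mathcal G}|\sum_A\sigma_Ag(v^A)|$, where the $\sigma_A$ are independent random signs.
6. **Hypercontractivity** [17, Chapter 10]. A polynomial $g$ of degree at most $L$ in independent signs with means in $[0,b_0]$ satisfies $\|g\|_{L^2}\le C\|g\|_{L^1}$ and $\Pr(|g|>y\|g\|_{L^2})\le Ce^{-cy^{2/L}}$. The constants depend on $L$ and $b_0$.

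*Proof of Lemma 1.* Part (a) is Hoeffding's inequality.

The first bound in (b) is the matrix norm bound, since $P\ge N$. For the second, apply that bound to all sets of $s=\lceil N/\ell\rceil$ images. There are $e^{O(N)}$ such sets, so any $s$ of the numbers $x_A^2$ sum to at most $C$. Since $sh^2\ge\ell$, fewer than $s$ of them exceed $h^2$.

For the third bound, fix $\eta$. The terms are independent, lie in $[0,h^{4d+2}]$, and have mean $O(N^{-2d-1})$. By Hoeffding's inequality the bound fails with probability at most $\exp(-P/\ell^C)$. Since $a>1$, we can take a union bound over a net of mesh $N^{-C}$, which has $e^{O(N\ell)}$ points. Lipschitz continuity extends the bound to all $\eta$.

For (c), the products of at most $d$ distinct variables $(v_i-b)/\sqrt{1-b^2}$ form an orthonormal basis. It consists of $O(N^d)$ functions bounded by $C$, which gives the pointwise bound. The matrix Chernoff bound for their empirical second moments gives the rest, because $P/N^d$ grows as a power of $N$. $\square$

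## Appendix B. Fitting arbitrary values with features

*Proof of Lemma 3.* Put $\Gamma(\lambda)=\max_\xi|\sum_A\lambda_Af(m_A(\xi))|$. By convex duality it suffices to prove

$$
\Gamma(\lambda)\ge k^{-C}b^{k-j}N^{-d/2}\|\lambda\|_2\quad\text{for all }\lambda\in\mathbb R^P. \tag{11}
$$

Let $\lambda'_A=\lambda_A(\bar v^A)^{k-j}$. Since $\Lambda\ge1$, either $k=j$ or $kh/b\to0$. In both cases $\|\lambda'\|_2\ge\frac12b^{k-j}\|\lambda\|_2$.

Choose $j$ disjoint blocks, each consisting of $M=\lfloor N/2j\rfloor$ disjoint pairs of pixels. Half the differences within the pairs give vectors $e^{A,0},\dots,e^{A,d}\in\{0,\pm1\}^M$. Their entries are independent and centered, with variance $\nu=(1-b^2)/2$.

Let $D=M^d$, and let $\Psi$ be the $D\times P$ matrix with columns $\psi^A=e^{A,1}\otimes\dots\otimes e^{A,d}$. For $i\le M$ put

$$
W_i=\Psi\,\mathrm{diag}(e_i^{1,0},\dots,e_i^{P,0}),\qquad X_i=\|W_i\lambda'\|_2 .
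$$

By Lemma 2, any sign vectors $\sigma^0,\dots,\sigma^d\in\{\pm1\}^M$ satisfy

$$
\Big|\sum_A\lambda'_A\prod_{s=0}^d(\sigma^s\cdot e^{A,s})\Big|\le k^CN^j\,\Gamma(\lambda).
$$

Maximize over $\sigma^0$ and average over uniform $\sigma^1,\dots,\sigma^d$. The comparison of $L^1$ and $L^2$ norms gives

$$
\sum_iX_i\le k^CN^j\,\Gamma(\lambda). \tag{12}
$$

To bound the left side from below, we show that no small set of indices carries most of $\sum X_i^2$. This is the uncertainty principle behind Kashin representations [18].

With overwhelming probability, $cD\le\|\psi^A\|_2^2\le D$ for all $A$, and $\|\Psi\|^2\le2P$. The latter is the matrix Chernoff bound, since $\mathbb E\psi\psi^\top=\nu^dI$ and $a>d$. Condition on such a $\Psi$. The matrices $W_i^\top W_i$ are then independent, have norm at most $2P$, and have mean $\nu\,\mathrm{diag}(\|\psi^A\|_2^2)$. The ratio $MD/P$ grows as a power of $N$, so a second application gives, for all $\lambda'$,

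$$
\sum_iX_i^2\ge c_1MD\|\lambda'\|_2^2. \tag{13}
$$

Fix a small $\delta>0$ and a set $U$ of $\lceil\delta M\rceil$ indices. Stack the $W_i$ with $i\in U$ into a matrix $W_U$. By the same bound, the median of $\|W_U\|$ is at most $\sqrt{2\delta MD}$. This norm is a convex function of the variables $e_i^{A,0}$. Comparison with the Frobenius norm shows that it is $\sqrt D$-Lipschitz. For $\delta\le c_1/32$, convex concentration gives

$$
\Pr\big(\|W_U\|^2>c_1MD/4\big)\le4e^{-c_1M/256}.
$$

For a small enough constant $\delta$, this permits a union bound over all $U$.

Now let $U$ index the largest $X_i$. It carries at most a quarter of the right side of (13), and every other index has $X_i^2\le c_1D\|\lambda'\|_2^2/(4\delta)$. Therefore

$$
\sum_iX_i\ge\frac{\sum_{i\notin U}X_i^2}{\max_{i\notin U}X_i}\ge cM\sqrt D\,\|\lambda'\|_2 .
$$

Together with (12), this proves (11). $\square$

## Appendix C. The light terms

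*Proof of Lemma 5.* Condition on images satisfying Lemma 1, and at first regard $\theta\in[-b,b]$ as a fixed parameter. Put $\Lambda_+=(b+h)^{k-j}\sqrt{P/N^d}$. For $|x|\le h$,

$$
|R'_\theta(x)|\le k^j(b+h)^{k-j}|x|^d .
$$

Take two memories $\xi,\xi'$, and let $\Delta=\|\xi-\xi'\|_2/\sqrt N$. The Cauchy–Schwarz inequality and Lemma 1(b) give

$$
\begin{aligned}
\sum_A\big[R_\theta(\hat x_A)-R_\theta(\hat x'_A)\big]^2
&\le k^{2j}(b+h)^{2(k-j)}\sum_A(|\hat x_A|+|\hat x'_A|)^{2d+1}|x_A-x'_A|\\
&\le Ck^{2j}\Lambda_+^2\,\Delta/N .
\end{aligned}
$$

Since $Q$ is a contraction, the process $\sum_A(Qt)_AR_\theta(\hat x_A(\xi))$ has subgaussian increments for the metric $Ck^j\Lambda_+\sqrt{\Delta/N}$. A set of $\Delta$-radius $r$ is covered by $(Cr/s)^N$ balls of $\Delta$-radius $s\le r$. By Dudley's bound with $y=\sqrt N$, the oscillation on such a set is at most $Ck^j\Lambda_+\sqrt r$, except with probability $2e^{-N}$.

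Apply this to the whole cube, which has radius 1 about $\xi=0$, where the process vanishes. Apply it also to each set $\{m_A\ge1-\varepsilon\}$, which has radius at most $\sqrt{2\varepsilon}$ about $v^A$. At $v^A$ itself, the increment bound shows that the process is $O(k^j\Lambda_+h)$ with overwhelming probability.

Take a union bound over $A$ and over a grid of values of $\theta$ with mesh $P^{-2}$. Passing to all $\theta$ costs $o(1)$, because $\|\lambda\|_1\le P$ and $R_\theta(x)$ is $O(1)$-Lipschitz in $\theta$ for $|x|\le h$. Finally, (2) gives

$$
k^j\Lambda_+\le k^j\Lambda+O\big(h\sqrt{P/N^d}\big)=k^j\Lambda+o(1).\qquad\square
$$

## Appendix D. Outputs on a fresh image

*Proof of Lemma 6.* Here $k=O(\ell)$, $b\ge N^{-1/2}$ and $L=2j-1$. Let $\bar H=\ell^CP/\Lambda$ be the deterministic upper bound in (8). Let $p_\xi(v)$ be the Taylor approximation of order $L$ to $f(\xi\cdot v/N)$ at $b\bar\xi$, and let $p_\xi^+$ be the sum of its terms of order above $d$. Denote by $E_d$ the projection in $L^2$ onto polynomials of degree at most $d$. Then $(I-E_d)p_\xi=(I-E_d)p_\xi^+$.

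We first show that

$$
\mathbb E\sup_\xi\Big|\sum_A\sigma_A\,\big((I-E_d)p_\xi\big)(v^A)\Big|\le\ell^C\Lambda . \tag{14}
$$

The supremum never exceeds a fixed power of $N$, so a bound with overwhelming probability suffices. By (3) and (9), $\sum_A|p_\xi^+(v^A)-R_{b\bar\xi}(x_A)|\le\ell^C$. Lemma 5 with $Q=I$ and the signs $\sigma$ in place of $t$, together with (6), then bounds the contribution of $p_\xi^+$.

For the contribution of $E_dp_\xi^+$, note that

$$
\|p_\xi^+\|_{L^2}\le C\sum_{l=j}^Lk^lb^{k-l}N^{-l/2}\le\ell^Cb^{k-j}N^{-j/2}.
$$

By Lemma 1(c), the vector $(E_dp_\xi^+(v^A))_A$ has length at most $\ell^C\Lambda/\sqrt N$. It is $N^C$-Lipschitz in $\xi$. Hoeffding's inequality on a net of $e^{O(N\ell)}$ points completes the proof of (14).

Let $\mathcal G$ consist of all functions

$$
g_0+\sum_rc_r(I-E_d)p_{\xi_r},\qquad \deg g_0\le d,\quad \|g_0\|_{L^2}\le\sqrt{P/N^d},\quad \sum_r|c_r|\le2\bar H .
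$$

The Cauchy–Schwarz inequality in the orthonormal basis gives $\mathbb E\sup_{g_0}|\sum_A\sigma_Ag_0(v^A)|\le CP$. Combine this with (14), symmetrization and contraction, and Markov's inequality. With probability $1-o(1)$,

$$
\tfrac12\|g\|_{L^1}\le\frac1P\sum_A\big(-t_Ag(v^A)\big)_++\ell^C\quad\text{for all }g\in\mathcal G. \tag{15}
$$

The left side is the mean loss, because labels are independent of images.

Now take $u$ as in the lemma, with a representation of weight at most $2H$, and put $g=\sum_rc_rp_{\xi_r}$. For $B$ large, (3) and (9) give $\sum_A|u(v^A)-g(v^A)|\le\ell^CH\le P$. So the empirical average in (15) is at most 2 for this $g$.

With $s=1+\|g\|_{L^2}\sqrt{N^d/P}$, the function $g/s$ belongs to $\mathcal G$. By (15) and hypercontractivity,

$$
c\|g\|_{L^2}\le2+\ell^C\Big(1+\|g\|_{L^2}\sqrt{N^d/P}\Big).
$$

Since $\ell^C\sqrt{N^d/P}\to0$, we obtain $\|g\|_{L^2}\le\ell^C$. Hence $\Pr(|g|>\ell^{C+L})\le Ce^{-c\ell^2}$.

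Finally, for every fixed $p$, (3) gives $\|u-g\|_{L^p}\le C_p\,\ell^CHN^{-j}\le C_pN^{a-j}$. Taking $p$ large gives $\Pr(|u-g|>1)\le P^{-3}$. Thus $u$ is tame, with an exponent $C_0$ that does not depend on $B$. $\square$
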